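# The Cost of Ranking Alternatives by a Cooperative Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kondratev and Mazalov rank $m$ candidates by the Shapley value of a game in which the worth of a coalition is the mixed-strategy value of its contest against the other candidates. The definition involves all $2^m$ coalitions. We prove, with no complexity assumption, that enumerating them is optimal up to a factor $2^{o(m)}$ if the exact weights are to be written as fractions. Namely, in some elections with at most $m^2$ voters the denominator of a single weight has $2^{m-o(m)}$ binary digits. Three voters can already produce exponentially many digits, whereas two voters produce only $O(m\log m)$. Merely deciding whether a given candidate ranks first is PP-hard with 26 voters, and cannot be done in time $2^{o(m)}$ unless the Exponential Time Hypothesis fails.

## 1. Introduction

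This paper concerns the amount of computation needed to turn ballot papers into a ranking of candidates. Kondratev and Mazalov (2015) proposed to obtain the ranking from a cooperative game. A coalition of candidates and its complement each nominate one member, possibly at random, and the voters compare the two nominees. The value of this contest is the worth of the coalition, and the Shapley value then gives every candidate a weight.

There are two main versions. The characteristic function $v$ records who wins the comparison, and the function $u$ counts the votes. Both rankings are unanimous, monotone and Condorcet consistent. In their Formula One example, however, the authors keep only 5 of the 27 drivers because of the computations involved. We ask how much faster than the enumeration of coalitions these procedures can be made. We know of no earlier lower bound for them, but several lines of work are related.

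For **voting rules and power indices**, many hardness results are known. Kemeny aggregation is NP-hard with three voters (Peters 2026, Madarasi 2026). In weighted voting games, computing the Shapley value is #P-hard (Deng, Papadimitriou 1994), and comparing a player's power in two games is PP-complete (Faliszewski, Hemaspaandra 2009). These problems have short answers, and fast algorithms are excluded only under complexity assumptions. The Shapley weights are also short in the later model of Kondratev and Mazalov (2020), which is a simple game.

**Exponentially long answers** were found by Lawrence (1991) for volumes of rational polytopes. The closest result to ours is due to Lyu and Peng (2026, Theorem 3). They give a data valuation game with $N$ players in which a Shapley value has a denominator of at least $2^{N-2}$ bits. Their input contains exponentially large weights, and their algorithm is polynomial in the number of weight levels. The function $v$ has no numerical input of this kind, since every payoff is $0$, $1/2$ or $1$.

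For **matrices and games with entries $0,\pm1$**, it is known that $r$ rows can generate numbers of size $r^{\Omega(r)}$ (Alon, Vũ 1997, Hansen et al. 2013). We use the same phenomenon, through a construction that lets us prescribe the number generated.

The table lists our worst-case results, which hold for both $v$ and $u$. The **length** of a rational number means the number of binary digits of its denominator in lowest terms.

*Results for a large number $m$ of candidates.*

| Voters | Result | Theorem |
|---|---|---|
| at most $m^2$ | the maximum length of a weight is $2^{m-o(m)}$ | 1 |
| 2 | every weight has length $O(m\log m)$ | 2 |
| 3 | a weight can have length at least $1.01^m$ | 2 |
| 26 | recognizing a winner is PP-hard | 3 |

The main difficulty lies in the base 2 of Theorem 1. Only $o(m)$ candidates may be spent on generating large numbers. Almost all the others must be free to join either side, and different choices must give different values.

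## 2. The ranking procedure and its linear programs

Let $A$ be a set of $m\ge2$ candidates, ranked in linear orders by $n$ voters. Write $h(i,j)$ for the number of voters preferring $i$ to $j$. Put $H(i,j)=1$, $1/2$ or $0$ according as $h(i,j)$ is greater than, equal to or less than $n/2$, and put $D=2H-1$. If $D(i,j)=1$, we say that $i$ beats $j$ and write $i\to j$. These arcs form the **majority graph**.

For $\emptyset\ne K\ne A$, let $v(K)$ and $u(K)$ be the mixed-strategy values of the matrices $H$ and $h$ with rows $K$ and columns $A\setminus K$. Also $v(\emptyset)=u(\emptyset)=0$, $v(A)=1$ and $u(A)=n$. Thus $v(K)+v(A\setminus K)=1$. The weight of candidate $i$ in a game $w$ is

$$\varphi_i(w)=\sum_{K\not\ni i}\alpha_{|K|}\bigl(w(K\cup i)-w(K)\bigr),\qquad \alpha_k=\frac{k!\,(m-k-1)!}{m!}.$$

A **winner** is any candidate of maximum weight. Subtracting two such sums gives

$$\varphi_i(w)-\varphi_j(w)=\sum_{S\subseteq A\setminus\{i,j\}}\alpha'_{|S|}\bigl(w(S\cup i)-w(S\cup j)\bigr),\tag{1}$$

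where

$$\alpha'_k=\alpha_k+\alpha_{k+1}=\frac1{(m-1)\binom{m-2}{k}}=\int_0^1p^k(1-p)^{m-2-k}\,dp .$$

Call a profile **uniform** if $h(i,j)-h(j,i)=\lambda D(i,j)$ for a constant $\lambda\in\{1,2\}$. Call a set of arcs a **layer** if it has the form $\bigcup_t X_t\times Y_t$, where all the sets $X_t,Y_t$ are pairwise disjoint. The second part of the next lemma is the construction of McGarvey (1953); see also Bachmeier et al. (2019).

**Lemma 1.** *In a uniform profile, $u$ and $v$ give the same ranking, and the denominators of $\varphi_i(u)$ and $\varphi_i(v)$ have the same prime factors above $m$. An oriented graph whose arcs are partitioned into $r\ge1$ layers is the majority graph of a uniform profile with $2r$ voters.*

*Proof.* We have $h=\lambda H+(n-\lambda)/2$. Hence $u(K)-\lambda v(K)$ depends only on $|K|$, and $\varphi_i(u)=\lambda\varphi_i(v)+(n-\lambda)/m$.

For each layer take the ballots $X_1Y_1\dots X_tY_tZ$ and $ZX_tY_t\dots X_1Y_1$. Here $Z$ contains the remaining candidates, and each set is ordered oppositely in the two ballots. The ballots agree exactly on the arcs of the layer. ∎

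All profiles below are uniform, so it is enough to study $v$. A single arc is a layer, so $m^2$ voters suffice for any graph.

For a coalition $K$ consider the linear program

$$\tau(K)=\min\Bigl\{\sum_{i\in K}x_i:\ x\ge0,\ \ \sum_{i\in K}D(i,j)x_i\ge1\ \text{ for all } j\notin K\Bigr\},$$

with $\tau(K)=\infty$ if it is infeasible. Each member of $K$ supplies a variable, and each outsider supplies a constraint. Put $f(K)=\max\{2v(K)-1,\,0\}$.

**Lemma 2.** *We have $f(K)=1/\tau(K)$ for $K\neq A$, and $\varphi(v)=\varphi(f)$.*

*Proof.* The first claim is clear for $K=\emptyset$. Otherwise $2v(K)-1$ is the value of $D$ on $K\times(A\setminus K)$. A mixed strategy guarantees a payoff $\gamma>0$ exactly when its multiple by $1/\gamma$ is feasible. This proves the first claim.

Next, $2v(K)-1=f(K)-f(A\setminus K)$. So $v$ is the average of $f$ and the dual game $K\mapsto f(A)-f(A\setminus K)$. These two games have the same Shapley value, because $\alpha_k=\alpha_{m-1-k}$. ∎

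We now show how to place a chosen family of programs inside an election. A **system** consists of a set $V$ of nonnegative variables, a nonempty set $C$ of inequalities, and a set $F$ of **switches**. Each switch owns one further nonnegative variable and one further inequality. We require the following.

1. Every inequality says that a linear form with coefficients $0,\pm1$ is at least $1$.
2. The coefficients of the switch variables in the switch inequalities form a skew-symmetric matrix.
3. If a variable of $V$ has coefficient $-1$ in some switch inequality, then it is the only variable with a positive coefficient in some inequality of $C$.

For $J\subseteq F$, keep the variables of $V\cup J$, set the others to zero, and keep the inequalities of $C\cup(F\setminus J)$. Let $\sigma(J)$ be the minimum sum of the variables. In the Appendix we shall also select a set $C_0\subsetneq C$ of inequalities without negative coefficients, and lower their right-hand sides to $1/2$ in the definition of $\sigma$. Until then $C_0=\emptyset$.

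The graph of the system has the candidates $X=V\cup C\cup F$ and two more, $y$ and $z$. For $i\in V\cup F$ and $j\in C\cup F$, let $D(i,j)=-D(j,i)$ be the coefficient of variable $i$ in inequality $j$. There are no arcs inside $V$ or inside $C$. The remaining arcs are

$$C\to y,\qquad z\to y,\qquad X\setminus C_0\to z.$$

**Lemma 3.** *If $K=V\cup J$ with $J\subseteq F$, then $f(K)=0$ and $f(K\cup z)=1/(2\sigma(J)+1)$. For every other $K\subseteq A\setminus z$ we have $f(K)=f(K\cup z)$, and this number does not depend on $C_0$. In particular,*

$$\varphi_z(v)=\sum_{J\subseteq F}\frac{\alpha_{|V|+|J|}}{2\sigma(J)+1}.\tag{2}$$

*Proof.* If $X\subseteq K$, then $f(K)=f(K\cup z)=1$, since a member of $C\setminus C_0$ beats both $y$ and $z$. So suppose there is some $j\in X\setminus K$.

Candidate $y$ beats nobody, and its variable can be ignored. The members of $C_0$ beat nobody in $X$. Hence the constraint of $z$ in the program of $K$ follows from the constraint of $j$. Once we drop it, the program does not depend on $C_0$.

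The program of $K\cup z$ is this program with one more variable $x_z$. Its coefficient is $1$ in the constraint of $y$, $0$ in those of $C_0$, and $-1$ elsewhere. If $y\in K$, the new variable is useless. If $K$ contains some $c\in C$, then $x_c$ has at least the coefficient of $x_z$ in every constraint. In both cases $f(K\cup z)=f(K)$.

There remains the case $K\subseteq V\cup F$. Nobody in $K$ beats $y$, so $f(K)=0$. For $K\cup z$ the constraint of $y$ reads $x_z\ge1$, and it is best to take $x_z=1$. The other right-hand sides then become $2$, except in $C_0$, where they stay $1$. If $V\subseteq K$, this gives $\tau(K\cup z)=1+2\sigma(J)$.

If instead some $i\in V$ is outside $K$, the program is infeasible. Indeed, either no switch beats $i$, and the constraint of $i$ fails, or the inequality provided by condition 3 fails. Formula (2) now follows from Lemma 2. ∎

## 3. The length of the Shapley value

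We want many denominators in (2) to be distinct primes. Two lemmas prepare the construction. The first performs $b^2$ successive multiplications by $b+1$ with only $O(b^2)$ variables.

Let $b$ be a power of two, $\beta=b+1$ and $k=b^2$. Identify $1,\dots,k$ with the points of the affine plane of order $b$. It has $b\beta$ lines, each point lies on $\beta$ lines, and two points lie on exactly one common line. Given inputs $\eta_1,\dots,\eta_k\ge0$, consider the following inequalities for all points $j$ and lines $\ell$, where $\zeta_{k+1}=0$:

$$\xi_j\ge1+\eta_j+\zeta_{j+1},\qquad \rho_\ell\ge1+\sum_{j\in\ell}\xi_j,\qquad \zeta_j\ge1+\sum_{\ell\ni j}\rho_\ell-\sum_{i\ne j}\xi_i.\tag{3}$$

Put $W_j=(2\beta+1)(1+\beta+\dots+\beta^{j-1})$ and $W=W_k$. Then

$$\beta W_j\le W_{j+1}\le(\beta+1)W_j,\qquad \sum_{i<j}W_i\le W_j/b.\tag{4}$$

**Lemma 4.** *The minimum sum of the variables $\xi,\rho,\zeta$ subject to (3) is $W_*+\sum_jW_j\eta_j$. Here $W_*$ is an integer with $2W\le W_*\le(2+o(1))W$ as $b\to\infty$.*

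*Proof.* Summing the second inequality over the lines through $j$ and substituting in the third gives $\zeta_j\ge\beta\xi_j+\beta+1$. Downward induction on $j$ now shows that every solution is coordinatewise at least the one given by

$$\xi_k=1+\eta_k,\qquad \xi_j=\beta\xi_{j+1}+\beta+2+\eta_j\quad(j<k),$$

$$\rho_\ell=1+\sum_{j\in\ell}\xi_j,\qquad \zeta_j=\beta\xi_j+\beta+1.$$

This vector satisfies (3) with equality. Its sum is $(2\beta+1)\sum_j\xi_j+b\beta+k(\beta+1)$, which has the stated form with

$$W_*=W+(\beta+2)\sum_{j<k}W_j+b\beta+k(\beta+1).$$

The bounds on $W_*$ follow from (4). ∎

The second lemma gives a program whose optimum determines the side taken by every switch.

**Lemma 5.** *Let $s\ge3$ and $1\in I\subseteq\{1,\dots,s-1\}$. Consider the nonnegative vectors $(x_1,\dots,x_s)$ that vanish outside $I$ and satisfy*

$$\sum_{i<e}x_i-\sum_{i>e}x_i\ge2s^e\qquad\text{for all } e\in\{1,\dots,s\}\setminus I.$$

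*Among them there is an integer vector $x(I)$ that minimizes every linear form with nonnegative nonincreasing coefficients. The numbers $\kappa(I)=\sum_i(s-i)x_i(I)$ are distinct for distinct $I$ and are smaller than $2s^{s+1}$.*

*Proof.* Write $P_i=x_1+\dots+x_i$. The constraints read $2P_e-P_s\ge2s^e$. The one for $e=s$ gives $P_s\ge2s^s$, and therefore $P_e\ge s^e+s^s$ for all $e\notin I$.

Let $[l_1,e_1],\dots,[l_r,e_r]$ be the maximal intervals of the complement of $I$, in increasing order. Then $e_r=s$; put $l_{r+1}=s+1$. The sequence $P$ is nondecreasing and is constant on $[l_t-1,e_t]$. Hence

$$P_i\ge s^{e_t}+s^s\qquad\text{for } l_t-1\le i<l_{t+1}-1.$$

Take equality here, together with $P_i=0$ for $i<l_1-1$ and $P_s=2s^s$. This sequence jumps only at the positions $l_t-1\in I$, and it defines a feasible integer vector $x(I)$. All its partial sums are minimal. Every form in the statement is a nonnegative combination of partial sums, so $x(I)$ minimizes it.

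We have $\kappa(I)=P_1+\dots+P_{s-1}<2s^{s+1}$, and explicitly

$$\kappa(I)=\sum_{t<r}(l_{t+1}-l_t)\,s^{e_t}+(2s+2-l_1-l_r)\,s^s .$$

For $t<r$ the difference $l_{t+1}-l_t$ lies strictly between $0$ and $s$. So the base-$s$ digits of $\kappa(I)$ below $s^s$ determine all the $e_t$ and all these differences, and hence $l_r-l_1$. The remaining term determines $l_1+l_r$. Thus $\kappa(I)$ determines $I$. ∎

**Theorem 1.** *In every profile, the weights $\varphi_i(v)$ and $\varphi_i(u)$ have length $O(2^m m\log(mn))$. For every sufficiently large $m$ there is a profile with $m$ candidates and an even number $n\le m^2$ of voters in which both weights of some candidate have length at least*

$$2^{\,m-O\left(m(\log\log m)^2/\log m\right)}.$$

*Proof.* The value of a matrix game is a ratio of two determinants formed from its entries and from zeros and ones (Shapley, Snow 1950). So each $v(K)$ and $u(K)$ has length $O(m\log(mn))$, which gives the upper bound.

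For the lower bound put

$$s=\Bigl\lfloor\frac{\log_2m}{4\log_2\log_2m}\Bigr\rfloor,\qquad g=\lceil\log_2s\rceil,\qquad N=\Bigl\lfloor\frac{m-40gm/s}{s}\Bigr\rfloor,$$

and let $b$ be the least power of two with $b^2>m/s$. For large $m$ we have

$$N<k=b^2\le4m/s,\qquad 2s^{s+1}\le b/10,\qquad W>m.$$

*The system.* Fix an integer $Q$ with $0\le Q<W$. By (4), greedy division gives

$$Q=\delta_0+\sum_{1\le j<k}\delta_jW_j,\qquad 0\le\delta_0\le2\beta,\quad 0\le\delta_j\le\beta\ \ (j\ge1).$$

Put $\delta_k=0$. The system has four parts.

(a) There are $\beta+\delta_0$ variables $o_t$ with inequalities $o_t\ge1$. For $e=2,\dots,s$ there is a variable $d_e$ with the inequality $d_e\ge1+o_1+\dots+o_{2s^e-2}$.

(b) For each $j=1,\dots,N$ there is a block with variables $x_{j,1},\dots,x_{j,s-1}$ and inequalities

$$\sum_{i<e}x_{j,i}-\sum_{i>e}x_{j,i}\ge1+d_e,\qquad e=2,\dots,s.$$

For $1<e<s$, the variable $x_{j,e}$ and inequality $e$ form a switch. There are no other switches, so $|F|=(s-2)N$.

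(c) For $j\le N$ and $0\le t<g$ there are variables $a_{j,t}$ and $a'_{j,t}$. Each of the two is required to be at least

$$1+a_{j,t+1}+a'_{j,t+1}+\sum_{i:\ \lfloor (s-i)/2^t\rfloor\text{ is odd}}x_{j,i},$$

where $a_{j,g}=a'_{j,g}=0$.

(d) We include (3) with $\eta_j=a_{j,0}+o_1+\dots+o_{\delta_j}$, omitting $a_{j,0}$ if $j>N$.

Conditions 1 and 2 hold by inspection. Condition 3 concerns only the variables $d_e$, and it holds by (a).

Parts (b), (c) and (d) use $sN$, $4gN$ and $6b^2+2b$ candidates. Part (a), together with $y$ and $z$, uses $O(b)$. The total is at most $sN+40gm/s\le m$. We bring it to exactly $m$ by adding variables that occur in no inequality. Note that

$$|F|=m-O(mg/s)=m-O\bigl(m(\log\log m)^2/\log m\bigr).\tag{5}$$

*The optimum.* Fix $J\subseteq F$. Let $I_j$ consist of $1$ and the positions of the switches of block $j$ that lie in $J$. Every solution satisfies $o_t\ge1$ and $1+d_e\ge2s^e$. Downward induction on $t$ gives

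$$a_{j,t},\ a'_{j,t}\ \ge\ 2^{g-t}-1+\sum_i\lfloor(s-i)/2^t\rfloor\, x_{j,i}.$$

Taking equality in all these bounds satisfies (a) and (c), makes (b) as weak as possible, and minimizes the inputs of (d). The constraints on block $j$ are then those of Lemma 5. By Lemma 4, the objective becomes

$$\Gamma+Q+\sum_{j\le N}\sum_i\gamma_{j,i}x_{j,i},\qquad \gamma_{j,i}=(s-i)W_j+1+2\sum_{t<g}\lfloor(s-i)/2^t\rfloor .$$

Here $\Gamma$ is an integer independent of $J$ and $Q$, and $W_*\le\Gamma\le W_*+2s\sum_{j<k}W_j+O(b^3)$. Hence $2W\le\Gamma\le(2+o(1))W$.

The coefficients $\gamma_{j,i}$ decrease in $i$ and lie between $(s-i)W_j$ and $(s-i)(W_j+5)$. Lemma 5 therefore gives

$$\sigma(J)=Q+\sigma_0(J),\qquad \sigma_0(J)=\Gamma+\sum_{j\le N}E_j(I_j),$$

where $E_j(I)$ is an integer between $W_j\kappa(I)$ and $(W_j+5)\kappa(I)$.

Since $\kappa\le b/10$ and $W_i+5\le 2W_i$, the blocks before block $j$ contribute between $0$ and $W_j/5$ in total, by (4). In the same way all the blocks together contribute at most $W/5$, so $2W\le\sigma_0(J)\le3W$.

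Let $J\ne J'$, and let $j$ be the last block in which they differ. The two contributions of this block differ by at least $W_j-b/2>3W_j/4$. The earlier blocks cannot make up this difference. So the integers $\sigma_0(J)$ are all distinct.

*The choice of $Q$.* As in Lawrence's example, we finish by finding primes that divide just one denominator of a sum. Fix $J$ and let $Q$ run from $0$ to $W-1$. Then $2\sigma(J)+1$ runs through all odd numbers of an interval of length $2W$ inside $(4W,8W)$. By the prime number theorem, at least $W/\ln W$ of them are prime when $m$ is large. Averaging gives one $Q$ for which at least $2^{|F|}/\ln W$ of the numbers $2\sigma(J)+1$ are prime.

For this $Q$ the numbers $2\sigma(J)+1$ are distinct and lie in $(4W,8W)$, so a prime among them divides none of the others. It also exceeds $m$, so it divides neither the numerator nor the denominator of any coefficient $\alpha$. Hence it divides the denominator of the sum (2).

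The product of these primes is at least $W^{2^{|F|}/\ln W}=\exp(2^{|F|})$. Thus $\varphi_z(v)$ has length at least $2^{|F|}$. Estimate (5) and Lemma 1 complete the proof. ∎

**Remark.** One can solve a linear program for each coalition and add the resulting fractions in a balanced binary tree, using fast integer multiplication. This takes time $2^m\,\mathrm{poly}(m,n)$. By Theorem 1, no algorithm that prints numerators and denominators in binary runs in time $(2-\varepsilon)^m\,\mathrm{poly}(m,n)$, for any $\varepsilon>0$.

## 4. Ranking by two and three voters

The elections of Section 3 have many voters and many pairwise ties. Neither is needed for exponential length.

Start with two candidates $y,z$ and the ballots $yz$, $yz$, $zy$. Suppose that a set $M$ of candidates with ballots $M_1,M_2,M_3$ has been built. A **step of size $\ell$** adds a candidate $a$ and a list $B=(b_1,\dots,b_\ell)$, and forms the ballots

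$$M_1\,a\,B,\qquad a\,B\,M_2,\qquad B^{\mathrm{rev}}\,M_3\,a,$$

where $B^{\mathrm{rev}}$ is the reversed list. Then $M\to a\to B\to M$, and $b_1$ beats the rest of $B$. Every comparison ends two to one, so the profile is uniform. Define

$$L(t)=\frac t{1+t},\qquad R(t)=1-L(1-t)=\frac1{2-t}.$$

**Lemma 6.** *Let $K$ contain some but not all members of $M$, and let $t$ be the value of $K\cap M$ in the election on $M$. After a step, $v(K)$ is given by the following table.*

| Position of the new candidates | $v(K)$ |
|---|---|
| $a,b_1\in K$ | $1$ |
| $a,b_1\notin K$ | $0$ |
| $a\in K$ and $B\cap K=\emptyset$ | $L(t)$ |
| $a\notin K$ and $B\subseteq K$ | $R(t)$ |
| any other position | $1/2$ |

*Proof.* In the first case $b_1$ beats every outsider. In the third, the matrix is block diagonal with blocks of values $t$ and $1$, so its value is $t/(1+t)$. The second and fourth cases follow by passing to complements.

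In the last case we may assume, again by complements, that $b_1\in K$, $a\notin K$ and some $b_i\notin K$. The coalition secures $1/2$ by mixing $b_1$ equally with a member of $K\cap M$. Its complement secures $1/2$ by mixing $a$ equally with $b_i$. ∎

**Example 1.** Two steps of size 1, adding $a,b$ and then $c,d$, give the ballots $yzabcd$, $cdabyz$ and $dbzyac$. Here $v(yac)=L(L(1))=1/3$ and $v(yad)=R(L(1))=2/3$. Further steps produce further levels of the Stern–Brocot tree of fractions.

Represent $t=t_1/(t_1+t_2)$ by the vector $(t_1,t_2)^T$. The two maps then act as the matrices

$$L=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad R=L^T .$$

The numbers $1$ and $1/2$ correspond to $\mathbf e=(1,0)^T$ and $\mathbf 1=(1,1)^T$. Every word $\omega$ in $L$ and $R$ has determinant 1, so

$$\delta_\omega:=\omega(1)-\omega(1/2)=\frac1{(\mathbf 1^T\omega\mathbf e)(\mathbf 1^T\omega\mathbf 1)} .$$

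The next lemma is an elementary relative of the modular form of Zaremba's conjecture (see Moshchevitin, Shkredov 2019).

**Lemma 7.** *Every prime $\pi<2^r-1$ divides the denominator of $\delta_\omega$ for some word $\omega$ with exactly $2r$ letters.*

*Proof.* There are more than $\pi+1$ words $\gamma$ with $r$ letters, so two of the vectors $\gamma\mathbf 1$ are proportional modulo $\pi$. Cancel the common left factor of the two words, leaving $R\gamma_1$ and $L\gamma_2$. The identity $\det(R\mathbf s,L\mathbf t)=\mathbf s^TR\,\mathbf t$ shows that $\pi$ divides $\mathbf 1^T\omega'\mathbf 1$, where $\omega'=\gamma_1^TR\gamma_2$. This is a word in $L$ and $R$ with at most $2r-1$ letters.

Take $\omega=\omega'LR^i$, with $i\ge0$ chosen to give $2r$ letters. Since $R\mathbf e=\mathbf e$ and $L\mathbf e=\mathbf 1$, we have $\mathbf 1^T\omega\mathbf e=\mathbf 1^T\omega'\mathbf 1$. ∎

**Theorem 2.** *With two voters, the denominators of all the weights $\varphi_i(v)$ and $\varphi_i(u)$ divide $(m!)^2$. With three voters, for every sufficiently large $m$ there is a profile in which both weights of some candidate have length at least $1.01^m$.*

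*Proof.* With two voters $u=2v$, and $i\to j$ means that both voters prefer $i$. Let $U$ be the set of unbeaten candidates. If $U\not\subseteq K$, then $\tau(K)=\infty$. Otherwise the variable of any candidate outside $U$ can be replaced by that of a member of $U$ beating it, whose coefficients are at least as large.

The two voters order $U$ oppositely. So the members of $U$ beating a given outsider form a nonempty interval. A $0$–$1$ matrix with this interval property is totally unimodular, and hence $\tau(K)$ is an integer not exceeding $m$. Lemma 2 gives the first claim.

For three voters put $r=\lfloor(m-7)/24\rfloor$ and $d=12r+2$. Perform steps of sizes $\ell_0,\ell_1,\dots,\ell_{2r}$, where $1\le\ell_0\le d+2$ and $1\le\ell_j\le5$ for $j\ge1$. This uses at most $24r+7$ candidates. To reach $m$, repeatedly add a candidate at the bottom of two ballots and the top of the third. Such a candidate loses to all others and is a null player for $v$, so the other weights $\varphi_i(v)$ do not change. We may therefore disregard these candidates.

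Let $q=1-p$. By (1) and the constant-sum identity,

$$\Phi(\ell_0):=\varphi_y(v)-\varphi_z(v)=2\int_0^1\mathbb E_p\,v(S\cup y)\,dp-1,$$

where $S$ contains each candidate other than $y,z$ independently with probability $p$.

We follow the value through the steps by Lemma 6. Initially it is $1$. After the step of size $\ell_0$ it is $1$ with probability $p^2+qp^{\ell_0}$, is $0$ with probability $q^2$, and is $1/2$ otherwise. Increasing $\ell_0$ by one thus moves probability $q^2p^{\ell_0}$ from $1$ to $1/2$. This affects the final value only if every later step applies $L$ or $R$. Therefore

$$\Phi(\ell_0)-\Phi(\ell_0+1)=2\int_0^1p^{\ell_0}q^2\Delta(p)\,dp,\tag{6}$$

where

$$\Delta(p)=\sum_{\omega=\omega_{2r}\cdots\omega_1}\delta_\omega\prod_{j:\,\omega_j=L}pq^{\ell_j}\prod_{j:\,\omega_j=R}qp^{\ell_j}.$$

Up to powers of 2 and 3, the number $\Delta(2/3)$ is the value at $X_j=2^{\ell_j-1}$ of the multilinear polynomial

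$$\Psi(X)=\sum_\omega\delta_\omega\prod_{j:\,\omega_j=R}X_j .$$

Choose $\ell_1,\dots,\ell_{2r}$ independently and uniformly from $\{1,\dots,5\}$. Let $\pi$ be a prime with $r^2<\pi<2^r-1$. By Lemma 7, it divides the denominator of some coefficient of $\Psi$. Multiply $\Psi$ by the least power of $\pi$ that removes $\pi$ from all denominators, and reduce modulo $\pi$. The result is a nonzero multilinear polynomial.

For large $r$, the five possible values of each $X_j$ are distinct modulo $\pi$. A nonzero polynomial of degree at most one has at most one root. Induction on the number of variables, as in the Schwartz–Zippel lemma, shows that our polynomial takes a nonzero value with probability at least $(4/5)^{2r}$. In that event $\pi$ divides the denominator of $\Delta(2/3)$.

For large $r$ there are at least $2^r/r$ primes in the stated range. We can therefore fix $\ell_1,\dots,\ell_{2r}$ so that at least $1.28^r/r$ of them divide the denominator of $\Delta(2/3)$.

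Let $\pi$ be one of these primes. The polynomial $q^2\Delta(p)$ has degree at most $d$. The integrals in (6) for $\ell_0=1,\dots,d+1$ arise from its coefficients by the matrix

$$\Bigl(\frac1{i+j+1}\Bigr)_{1\le i\le d+1,\ 0\le j\le d}.$$

By Cauchy's formula, its determinant is a ratio of products of positive integers at most $2d+2<\pi$. So $\pi$ divides no denominator in the inverse matrix. If $\pi$ divided none of the denominators of $\Phi(1),\dots,\Phi(d+2)$, it would therefore divide no denominator of a coefficient of $q^2\Delta$. It would then not divide the denominator of $\Delta(2/3)$, a contradiction.

Hence, for some $\ell_0$, the denominator of $\varphi_y(v)$ or of $\varphi_z(v)$ has at least $1.28^r/(2r(d+2))$ distinct prime factors above $r^2>m$. Since $1.28>1.01^{24}$, this number exceeds $1.01^m$ for large $m$. Lemma 1 gives the same bound for $u$. ∎

## 5. Finding the winner

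Long weights do not by themselves exclude a fast way of comparing them. The last theorem addresses this possibility. Recall that the class PP contains both NP and coNP. The Exponential Time Hypothesis implies that the satisfiability of 3-CNF formulas with $N$ variables and clauses in total cannot be decided in time $2^{o(N)}$ (Impagliazzo, Paturi, Zane 2001).

**Theorem 3.** *For each of the functions $v$ and $u$, deciding whether a given candidate is a winner is PP-hard under polynomial-time many-one reductions, even with 26 voters. Under the Exponential Time Hypothesis, this problem cannot be solved in time $2^{o(m)}$.*

The proof uses Lemma 3 to build two elections that differ only on coalitions encoding satisfying assignments, and on their complements. It is given in the Appendix.

## 6. Conclusion

For the two mixed-strategy procedures of Kondratev and Mazalov, exact fractional weights take time $2^{(1+o(1))m}$ in the worst case over elections with at most $m^2$ voters. Exponential length first appears with three voters, and recognizing a winner is hard with a fixed number of voters.

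These bounds concern exact answers. Approximation within a fixed additive error remains possible for $v$ and $u/n$ by sampling orders of the candidates. We have not determined whether the winner problem is hard with three voters, or whether it belongs to PP.

## Appendix

*Proof of Theorem 3.* Let $\psi$ be a 3-CNF formula with a distinguished variable $t_1$. Let $N_1$ and $N_0$ count its satisfying assignments with $t_1=1$ and $t_1=0$. We reduce from the question whether $N_1\ge N_0$.

This question is PP-hard. Indeed, it is PP-complete to decide whether a Boolean circuit accepts at least half of its inputs (see Gill 1977). Give each gate a variable, express its operation by clauses, and let $t_1$ be the output. The question also includes unsatisfiability: take $\psi=\chi\wedge\neg t_1$ with a new variable $t_1$. So both claims follow from a reduction in which $m$ is linear in the number of variables and clauses.

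For each variable add another one, forced by two clauses to be its negation. We may then assume that there are $2\nu$ variables and that every satisfying assignment has exactly $\nu$ ones and $t_2=1-t_1$. We may also assume that no clause contains a variable twice.

*Two systems.* Take variables $\xi_1,\dots,\xi_{2\nu},o_1,o_2,o_3,\zeta$. Switch $i$, for $i=1,\dots,2\nu$, has the inequality $\xi_i\ge1$, and its own variable occurs nowhere. A set $J$ of switches encodes the assignment in which $t_i=1$ exactly when $i\notin J$.

The set $C$ contains the inequalities $o_j\ge1$. For each clause, with unnegated variables $I^+$ and negated variables $I^-$, it contains

$$\zeta+\sum_{i\in I^+}\xi_i-\sum_{i\in I^-}\xi_i+\sum_{j\le|I^-|}o_j\ge1 .$$

Finally, it contains

$$c_1:\ \zeta+\xi_2\ge1,\qquad c_2:\ \zeta+\xi_1\ge1 .$$

Conditions 1–3 clearly hold. For $j=1,2$, let $G_j$ be the graph of this system with $C_0=\{c_j\}$, and let $v_j,f_j$ be its games.

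Any excess of $\xi_i$ over $t_i$, or of $o_j$ over $1$, can be moved to $\zeta$. This preserves both feasibility and the sum. So we may take $\xi_i=t_i$ and $o_j=1$. A clause then requires $\zeta$ to be at least one minus its number of true literals.

For a nonsatisfying assignment, the least $\zeta$ is $1$ in both systems. For a satisfying assignment with $t_1=1$, it is $1/2$ in the first system and $1$ in the second. For a satisfying assignment with $t_1=0$, these values are exchanged. By Lemma 3, $f_1-f_2$ equals

$$\varepsilon=\frac1{2\nu+8}-\frac1{2\nu+9}$$

on $N_1$ coalitions, equals $-\varepsilon$ on $N_0$ coalitions, and vanishes elsewhere. All these coalitions have the same size $k=|V|+\nu+1$. Let $\mu$ be the number of candidates in each graph. By adding linearly many variables that occur nowhere, we arrange that $k>\mu/2$.

*One election.* Take disjoint copies $M_1,M_2$ of $G_1,G_2$. For $j=1,2$ add candidates $a_j,b_j$ with $M_j\to a_j\to b_j\to M_j$, and put $A_j=M_j\cup\{a_j,b_j\}$. There are no arcs between $A_1$ and $A_2$. Thus $m=2\mu+4$ and

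$$\tau(K)=\tau_1(K\cap A_1)+\tau_2(K\cap A_2),$$

where $\tau_j$ is computed inside $A_j$. We need three facts about $\tau_j$.

(i) If $b_j\notin K\subseteq A_j$, then $\tau_j(K)=\infty$, except that $\tau_j(A_j\setminus b_j)=1$. Indeed, only $a_j$ beats $b_j$, so feasibility requires $a_j\in K$. If some member of $M_j$ is also outside $K$, its constraint and that of $b_j$ add up to an inequality with no positive coefficient.

(ii) If $a_j,b_j\in K\subseteq A_j$, then $\tau_j(K)=1$, except that $\tau_j(A_j)=0$.

(iii) If $T\subseteq M_j$, then $1/(1+\tau_j(T\cup b_j))=v_j(T)/2$. This is immediate for $T=\emptyset$ and $T=M_j$. Otherwise the value of $T\cup b_j$ inside $A_j$ is $1/(2-v_j(T))$ by Lemma 6, whose proof applies to any graph on $M$. Lemma 2 then gives the formula.

Every candidate of $A_j$ is beaten by another, so $\tau_j(A_j\setminus i)=1$ for all $i\in A_j$. Together with (i), this shows that replacing a member $i\in A_j$ of a coalition by the outsider $b_j$ never increases $\tau$. By (1) and Lemma 2, $b_j$ has the maximum weight in $A_j$. Hence $b_1$ is a winner if and only if $\varphi_{b_1}(v)\ge\varphi_{b_2}(v)$.

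Now apply (1) to the game $f$ and the pair $b_1,b_2$. By (i), $f(S\cup b_1)$ vanishes unless $S\supseteq A_2\setminus b_2$. By (ii), the terms in which $S$ also contains $a_1$ cancel against their mirror images for $b_2$. By (iii), what remains is

$$\varphi_{b_1}(v)-\varphi_{b_2}(v)=\frac12\sum_T\alpha'_{\mu+1+|T|}\bigl(v_1(T)-v_2(T)\bigr),$$

where $T$ runs over the subsets of the common candidate set of $G_1$ and $G_2$. Write $\overline T$ for the complement in that set. Since $2v_j(T)-1=f_j(T)-f_j(\overline T)$, we obtain

$$\varphi_{b_1}(v)-\varphi_{b_2}(v)=\frac\varepsilon4\bigl(\alpha'_{\mu+1+k}-\alpha'_{\mu+1+(\mu-k)}\bigr)(N_1-N_0).$$

The coefficients $\alpha'_i$ increase strictly for $i\ge\mu+1=(m-2)/2$, and $k>\mu-k$. So $b_1$ is a winner exactly when $N_1\ge N_0$.

*The voters.* Each inequality of $C$ has at most four positive and three negative coefficients. Give its positive arcs distinct colors from one set of four colors, and its negative arcs distinct colors from another set of three. Each color class is a union of disjoint stars centered at variables, all directed the same way, and so is a layer.

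The arcs from the variables $\xi_i$ to their switches form one more layer. The arcs $C\cup z\to y$ and $X\setminus C_0\to z$ form two, and the arcs $M_j\to a_j\to b_j\to M_j$ form three. The parts $A_1$ and $A_2$ are disjoint and can share these 13 layers. Lemma 1 gives a uniform profile with 26 voters, in which $u$ and $v$ have the same winners. ∎
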